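# Leads-To Synthesis with Inputs Is Decidable on Symmetric Uni-Rings with Initialized Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies unidirectional rings (uni-rings) of identical, deterministic, self-disabling, constant-space processes, under interleaving and without fairness. Each process has a read-only input and an output. A specification is any finite set of leadsto properties $R\leadsto Q$. Here $R$ is a regular cyclic set of inputs, such as a Boolean combination of conjunctive predicates, and $Q$ is a conjunctive predicate relating outputs to inputs. The protocol may use any finite amount of initialized auxiliary memory, and the properties are required from initial states.

We prove that it is decidable whether some protocol meets such a specification on all ring sizes. Whenever one exists, we can construct one that always terminates. The proof characterizes realizability by the existence of correct outputs and the boundedness of certain chains of safety games. We also show that the problem is PSPACE-hard, and that the input predicates these rings can decide are exactly the regular cyclic ones.

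## 1 Introduction

This paper asks which input–output tasks a symmetric uni-ring can solve, and whether an algorithm can recognize them. Two unbounded quantities make the question difficult. The protocol must work for every ring size, and no bound on its number of local states is given. Enumerating candidates does not help, because even livelock-freedom of a given protocol is undecidable [12].

Existing decision procedures for this model concern rings without inputs and with a single goal. Klinkhamer and Ebnenasir [13] decide the synthesis of self-stabilization to a conjunctive predicate. Ebnenasir [8, 9] considers a leadsto property between conjunctive predicates, and leaves the conjunction of two such properties open in [8]. The protocols of [8, 13] are built around one value $\gamma$ that all processes may hold at once. This approach is unavailable when the answer has to fit the inputs, or when different inputs call for different goals. It also misses solutions without inputs (Section 5.1), so we do not rely on the criterion of [8].

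We decide synthesis for any finite number of leadsto properties with regular cyclic preconditions and with postconditions of the form $\forall i:(x_{i-1},a_i,x_i)\in\Delta$, where $a_i$ is an input and $x_i$ an output. These include the normalized locally checkable labeling problems with inputs of Balliu et al. [3]. Unlike [8], we let the synthesizer add finite, initialized memory to each process. We make no claim about synthesis with a prescribed state space or with corrupted memory.

The proof has three parts.

1. The scheduler can embed any recurrent behavior of a protocol in a deadlock of a larger ring. Hence every correct protocol, terminating or not, contains winning strategies for certain safety games. This bounds the length of objects that we call *obstructions*.
2. If obstructions have bounded length and every ring has a correct output, then a terminating protocol exists. It uses the circulating tokens of a would-be livelock to drive an exhaustive search.
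3. Boundedness of obstructions reduces to boundedness of a monadic fixed point on finite trees, which is decidable [5].

**Organization.** Section 2 defines the model. Section 3 states the characterization and proves its necessity. Section 4 proves sufficiency and decidability. Section 5 gives examples, the hardness result and the theorem on predicates. Section 6 reviews earlier work, and Section 7 concludes.

## 2 Preliminaries

Fix finite alphabets $A$ of inputs and $B$ of outputs, and a map $\mathit{init}:A\to B$ giving the initial outputs.

**Definition 2.1 (Protocol).** A protocol consists of a finite set $S$ and maps $\iota:A\to S$, $\delta:S\times S\to S$ and $\mathit{out}:S\to B$, with $\mathit{out}\circ\iota=\mathit{init}$. It is *self-disabling*: $\delta(s,\delta(s,t))=\delta(s,t)$.

A *ring* is a word $w=a_1\cdots a_N$ with $N\ge2$, indexed modulo $N$. Process $P_i$ starts in state $\iota(a_i)$. In the global state $s_1\cdots s_N$, its output is $x_i=\mathit{out}(s_i)$, and it is *enabled* if $\delta(s_{i-1},s_i)\ne s_i$. In a *move*, one enabled process replaces $s_i$ by $\delta(s_{i-1},s_i)$. A *deadlock* is a global state with no enabled process. A *computation* is a maximal sequence of moves from the initial state. A protocol is *terminating* if all its computations on all rings are finite.

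**Runs.** Let $\Delta\subseteq B\times A\times B$. A *run* on $a_1\cdots a_n$ is a sequence $x_0,\dots,x_n$ with $(x_{i-1},a_i,x_i)\in\Delta$ for all $i$. It is *closed* if $x_0=x_n$. The conjunctive predicate $Q_\Delta$ says that the outputs form a closed run on the ring.

**Cyclic languages.** A language $R\subseteq A^+$ is *cyclic* [4] if $uv\in R\Leftrightarrow vu\in R$, and $w\in R\Leftrightarrow w^k\in R$ for all $k\ge1$. Conjunctive predicates $\forall i:r(a_{i-1},a_i)$ define regular cyclic languages, and so do their Boolean combinations.

**Definition 2.2 (Specification).** A specification is a finite list of properties $R_j\leadsto Q_{\Delta_j}$, where each $R_j$ is a regular cyclic language. A protocol *realizes* it if, for each $j$, every computation on every ring in $R_j$ visits $Q_{\Delta_j}$.

The predicates of [8] correspond to the case where $A=B$, $\mathit{init}$ is the identity, $R$ is conjunctive and $\Delta$ ignores the input.

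**Lifting.** A move of $P_i$ on $w$ can be imitated on $w^k$ by moving its $k$ copies, which are pairwise non-adjacent. Thus $c\to^*c'$ on $w$ gives $c^k\to^*c'^k$ on $w^k$. This is the covering argument of Angluin [1]. A skewed version shows that visiting $Q$ forces staying in $Q$.

**Lemma 2.3.** *Suppose a protocol realizes $R\leadsto Q_\Delta$, and the initial state $c$ of a ring $w\in R$ violates $Q_\Delta$. Then every computation on $w$ satisfies $Q_\Delta$ from some state on.*

*Proof.* Let $d\to^*d'$ take $t$ moves on $w$, where both states violate $Q_\Delta$. We claim that, for all large $k$, some path from $d^k$ to $d'^k$ avoids $Q_\Delta$.

Let $D(j)$ be the cyclic distance from $P_j$ to $P_1$ on $w^k$. Give the copy of the $\tau$-th move at $P_j$ the key $2\tau+D(j)$, and execute the lifted moves by increasing key. Moves of equal or adjacent processes keep their order, and all other moves commute. So this is a valid path to $d'^k$.

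At every moment, either all processes with $D\le N$ have finished, or no process with $D\ge2t+N$ has started. For large $k$ both arcs have more than $N$ processes. One of them therefore displays a violation from $d$ or from $d'$. This proves the claim.

If the lemma fails, then $c\to^*c'$ for some violating state $c'$ that is a deadlock or lies on a cycle of moves. Apply the claim to this path and to the cycle, if there is one. We obtain a computation on some $w^k\in R$ that never visits $Q_\Delta$. ∎

**Classes.** For $w\in A^+$, let $J(w)$ be the set of $j$ such that $w\in R_j$ and the initial outputs of $w$ violate $Q_{\Delta_j}$. Each index set $J$ defines a *class* $(C,\Delta)$, where

$$C=\{w:J(w)=J\},\qquad \Delta=\bigcap_{j\in J}\Delta_j .$$

The empty intersection is $B\times A\times B$. The languages $C$ are regular and cyclic, and they partition $A^+$.

A protocol *settles* $(C,\Delta)$ if every computation on a ring in $C$ satisfies $Q_\Delta$ from some state on. By Lemma 2.3, a protocol realizes the specification iff it settles every class.

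**Relations.** We compose relations from left to right and write $X\rho$ for the image of $X$. A relation $\rho$ on a set $E$ is *total* if every element has an image. It is *merging* if some $y$ satisfies $(x,y)\in\rho$ for all $x\in E$. A *loop* of $\rho$ is an $x$ with $(x,x)\in\rho$.

## 3 Obstructions to Synthesis

This section characterizes the positive instances of the following problem.

**Problem 3.1 (Synthesis).** Given $A$, $B$, $\mathit{init}$ and a specification, does some protocol, with any finite $S$, realize the specification?

Fix a class $(C,\Delta)$. Consider a game in which an opponent spells a word of a set $V$. The player extends a run after each letter, and must be in $E$ whenever a word of $V$ is complete.

**Definition 3.2 (Safe Sets).** Let $V\subseteq A^+$ and $\emptyset\ne E\subseteq B$. Let $(W_{V,E}(u))_{u\in A^*}$ be the largest family of subsets of $B$ such that:

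* **(W1)** if $u\in V$, then $W_{V,E}(u)\subseteq E$;
* **(W2)** if $ua$ is a prefix of a word of $V$ and $x\in W_{V,E}(u)$, then $(x,a,y)\in\Delta$ for some $y\in W_{V,E}(ua)$.

The set $E$ is *$V$-safe* if $E\subseteq W_{V,E}(\varepsilon)$. In that case each $u\in V$ defines a total relation $\rho_{V,E}(u)$ on $E$. It contains $(x,y)$ if some run on $u$ leads from $x$ to $y$ and lies in $W_{V,E}(v)$ after every prefix $v$ of $u$.

Enlarging $V$ can only shrink the sets $W_{V,E}(u)$, the collection of safe sets, and the relations $\rho_{V,E}(u)$.

**Definition 3.3 (Obstruction).** Write $U\prec V$ if $U\subseteq V$ and, for every $V$-safe $E$, no nonempty product of relations $\rho_{V,E}(u)$ with $u\in U$ is merging. An *obstruction of length $n$* is a chain of finite sets

$$U_0\prec U_1\prec\dots\prec U_n$$

together with a word $z\in U_0$ such that $zU_n^*\subseteq C$.

Informally, $U\prec V$ says that a player who stays safe against $V$ cannot bring all runs together while reading words of $U$.

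**Theorem 3.4 (Characterization).** *For a specification as in Definition 2.2, the following are equivalent.*

1. *Some protocol realizes it.*
2. *Some terminating protocol realizes it.*
3. *For every class $(C,\Delta)$, every ring in $C$ has a closed run, and the lengths of obstructions are bounded.*

Clearly (2) implies (1), and (1) implies that closed runs exist. The rest of this section shows that (1) bounds the obstructions. Section 4 shows that (3) implies (2).

**Blocks and sweeps.** Fix a protocol. A *block over* $u\in A^+$ is a word in $S^{|u|}$ obtainable from $\iota(u)$, viewed as a line, by moves of processes other than the first. Concatenations and nonempty prefixes of blocks are blocks. A block over a ring $u$ is a reachable state of that ring.

For $s\in S$ and $d=d_1\cdots d_n$, the *sweep* $s\triangleright d=d'_1\cdots d'_n$ is defined by $d'_0=s$ and $d'_i=\delta(d'_{i-1},d_i)$. Put $s\cdot d=d'_n$. A stretch $s\,d$ of consecutive processes can move to $s\,(s\triangleright d)$, after which only its first process can be enabled. In particular, if $c,d$ are blocks and $c$ ends in $s$, then $c\,(s\triangleright d)$ is a block.

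The *iterates* of a block $c$ are

$$c^{(0)}=c,\qquad h_r=\text{the last letter of }c^{(r)},\qquad c^{(r+1)}=h_r\triangleright c^{(r)} .$$

If $|c|\ge2$, sweeping repeatedly around the ring gives a computation that passes through all the iterates. It is finite exactly when they become constant.

**Lemma 3.5.** *Suppose $r_{i+1}-r_i\in\{0,1\}$ for $0\le i<m$. Without moving its first process, the stretch $h_{r_0}c^{(r_1)}\cdots c^{(r_m)}$ can reach $h_{r_0}c^{(r_0+1)}\cdots c^{(r_0+m)}$. Afterwards only its first process can be enabled.*

*Proof.* Take the largest $i$ with $r_i=r_{i+1}$. The piece $c^{(r_{i+1})}$ is preceded by $h_{r_{i+1}}$, so sweeping it raises its index by one. All differences stay in $\{0,1\}$. Repeat until they all equal 1. Each piece is then a sweep by the state preceding it. ∎

Hence, if $c$ is a block over $u$, then $c^{(0)}\cdots c^{(r-1)}$ is a block over $u^r$, and

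$$h_0\triangleright\big(c^{(0)}\cdots c^{(r-1)}\big)=c^{(1)}\cdots c^{(r)}. \tag{1}$$

**Lemma 3.6 (Forced Deadlock).** *Let $c$ be a block over $u$ with $h_j=h_{j+k}$, where $k\ge1$. Let $d$ be a block over $v$ with $h_j\cdot d=h_0$. Then the ring $u^{j+1}vu^{k-1}$ can reach a deadlock in which $v$ carries $h_j\triangleright d$ and is preceded by the state $h_j$.*

*Proof.* First reach $c^{(0)}\cdots c^{(j)}\,d\,c^{k-1}$, and sweep $d$. The swept part now ends in $h_0$. Reading around the ring from that position, we see

$$h_0\,c^{k-1}\,c^{(0)}c^{(1)}\cdots c^{(j)} .$$

Lemma 3.5 turns this stretch into $h_0\,c^{(1)}\cdots c^{(j+k)}$, with no enabled process in these pieces. The stretch ends in $h_{j+k}=h_j$, so no process of $h_j\triangleright d$ is enabled either. ∎

The next lemma adapts Jordan's theorem that a transitive permutation group on a finite set of at least two points has an element without fixed points.

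**Lemma 3.7.** *Let $\mathcal S$ be a semigroup of total relations on a nonempty finite set $E$, such that every pair in $E\times E$ belongs to some element of $\mathcal S$. Suppose that, for some $\alpha\in\mathcal S$, every element of $\alpha\mathcal S$ has a loop. Then $\mathcal S$ contains a merging relation.*

*Proof.* Take $\mu$ in the minimal ideal of $\mathcal S$, and let $e$ be an idempotent power of $\alpha\mu$. Since $e$ lies in the minimal ideal, $\Gamma=e\mathcal Se\subseteq\alpha\mathcal S$ is a group with identity $e$. It acts on $\{X\subseteq E:Xe=X\}$ by inclusion-preserving permutations. These have finite order, so $Xg\supseteq X$ implies $Xg=X$.

Let $x,y$ be loops of $e$. By hypothesis there are $g,g'\in\Gamma$ with $(x,y)\in g$ and $(y,x)\in g'$. Then $(xe)gg'\supseteq(ye)g'\supseteq xe$, so equality holds throughout. Thus the sets $xe$, for loops $x$ of $e$, lie in one orbit.

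Every $g\in\Gamma$ has a loop $x$. This is also a loop of $e$, which is a power of $g$. Since $(xe)g=xge\supseteq xe$, the element $g$ fixes a point of the orbit. By Jordan's theorem, the orbit consists of a single nonempty set $Y$.

Finally, $e$ is total and transitive, so it relates each $x\in E$ to one of its loops. Hence $xe\supseteq Y$ for all $x$, and $e$ is merging. ∎

**Theorem 3.8.** *If a protocol with state set $S$ settles $(C,\Delta)$, then every obstruction has length at most $|S|^2$.*

*Proof.* For $V\subseteq A^+$, write $s\to_Vt$ if $t=s\cdot d$ for some block $d$ over a word of $V^+$. This relation is transitive and grows with $V$. In an obstruction longer than $|S|^2$, two consecutive sets $U\prec V$ give the same relation $\to$.

The last letters of blocks over words of $zU^*$ form a nonempty set closed under $\to$. Every state has a successor, so this set contains a nonempty closed set $K$ with $s\to t$ for all $s,t\in K$. Fix a block $c$ over some $u_0\in zU^*$ that ends in $K$, and let $E=\mathit{out}(K)$. We show that $E$ contradicts $U\prec V$.

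*Sweeps from $K$ are runs.* Let $s\in K$, and let $d$ be a block over $v\in V^+$. Among the iterates of $c$, choose $h_j=h_{j+k}$ with $k\ge1$. By (1), $h_j\in K$. So there are blocks $d',d''$ over words of $V^+$ with $h_j\cdot d'=s$ and $(s\cdot d)\cdot d''=h_0$.

Lemma 3.6, applied to $d'dd''$, puts $s\,(s\triangleright d)$ inside a reachable deadlock of a ring in $zV^*\subseteq C$. That deadlock satisfies $Q_\Delta$. Hence the outputs of $s\,(s\triangleright d)$ form a run on $v$.

*The set $E$ is $V$-safe.* Allowing the empty block, define

$$Z(u)=\{\mathit{out}(s\cdot d): s\in K,\ d\text{ a block over }vu\text{ for some }v\in V^*\}.$$

This family satisfies (W1) because $K$ is closed. For (W2), if $uau'\in V$, apply the previous step to the block $d\,\iota(au')$. Thus $Z(u)\subseteq W_{V,E}(u)$ for all $u$, and $E\subseteq Z(\varepsilon)$.

Let $\mathcal S$ be the semigroup generated by the relations $\rho(u)=\rho_{V,E}(u)$ for $u\in U$. Consider a sweep from $s\in K$ across a block $d$ over $u_1\cdots u_m$, with all $u_l\in U$. On each factor $u_l$ its outputs lie in the sets $Z$, hence in the sets $W_{V,E}$. Therefore

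$$(\mathit{out}(s),\mathit{out}(s\cdot d))\in\rho(u_1)\cdots\rho(u_m).$$

Since $\to$ equals $\to_U$, every pair in $E\times E$ belongs to an element of $\mathcal S$.

*Loops exist.* Factor $u_0$ over $U$, and let $\alpha$ be the corresponding product. Let $\beta=\rho(u_1)\cdots\rho(u_m)$ be any element of $\mathcal S$, and put $u=u_1\cdots u_m$. The block $\tilde c=c\,(h_0\triangleright\iota(u))$ is a reachable state of the ring $u_0u\in C$, and it ends in $K$.

The protocol settles the class, so some iterate $\tilde c^{(r)}$ with $r\ge1$ satisfies $Q_\Delta$. By (1), this iterate is the last part of a sweep from $K$ across a block. Its outputs thus lie in the required sets $W_{V,E}$, and its last output $x$ lies in $E$. Since they form a closed run, $x$ is a loop of $\alpha\beta$.

Lemma 3.7 now gives a merging element of $\mathcal S$, contradicting $U\prec V$. ∎

## 4 Decidability of Synthesis

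This section completes the proof of Theorem 3.4 and makes it effective.

**Theorem 4.1.** *Problem 3.1 is decidable. For every positive instance, a terminating protocol that realizes the specification can be computed.*

> **Algorithm 1**
>
> 1. Compute the classes $(C,\Delta)$.
> 2. If some ring in some class has no closed run, reject.
> 3. If some class has arbitrarily long obstructions, reject (Section 4.1).
> 4. For each class, construct guides and markers (Section 4.2).
> 5. Return the template process of Section 4.3.

Step 2 is an inclusion test between regular languages. We now describe Steps 3 to 5.

### 4.1 Bounding Obstructions

Let $\varphi(X,x)$ be a monadic second-order (MSO) formula positive in $X$. Its *stages* on a structure are $X^0=\emptyset$ and $X^{n+1}=\{x:\varphi(X^n,x)\}$. We use the finite-tree case of the theorem of Blumensath, Otto and Weyer, which rests on a limitedness theorem of Colcombet and Löding [7].

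**Theorem 4.2 ([5]).** *Given $\varphi$, it is decidable whether some $n$ satisfies $X^n=X^{n+1}$ on all finite vertex-labeled trees of degree at most three.*

**Lemma 4.3.** *It is decidable whether the obstructions of a class have bounded length. If they do, a bound can be computed.*

*Proof.* Let $\psi_0:A^*\to M_0$ be a morphism to a finite monoid that recognizes $C$. A *profile* $\pi$ consists of:

* an element $e\in M_0$ and a submonoid $T$ with $eT\subseteq\psi_0(C)$;
* for each nonempty $E\subseteq B$, a possibly empty set $\mathcal S_E$ of non-merging relations on $E$, closed under composition and under subrelations.

There are finitely many profiles. For finite $V\subseteq A^+$, consider

$$\{u\in V:\ \psi_0(u)\in T,\ \text{ and }\rho_{V,E}(u)\in\mathcal S_E\text{ for every }V\text{-safe }E\}.$$

Let $\Phi_\pi(V)$ be this set if it contains a word with image $e$, and $\emptyset$ otherwise. By the remark after Definition 3.2, $\Phi_\pi$ is monotone.

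If $\Phi_\pi^{n+1}(V)\ne\emptyset$, then $\Phi_\pi^{n+1}(V)\prec\dots\prec\Phi_\pi(V)$ is an obstruction of length $n$.

Conversely, take an obstruction $U_0\prec\dots\prec U_n$. Put $e=\psi_0(z)$ and $T=\psi_0(U_n^*)$. For step $i$ and each $U_{i+1}$-safe $E$, let $\mathcal S_E$ consist of the subrelations of nonempty products of the $\rho_{U_{i+1},E}(u)$ with $u\in U_i$. For other $E$, let it be empty. This is a profile $\pi_i$ with $U_i\subseteq\Phi_{\pi_i}(U_{i+1})$. If one profile $\pi$ occurs at $m$ steps, monotonicity gives $\Phi_\pi^m(U_n)\ne\emptyset$.

Obstructions are therefore bounded iff every profile satisfies:

$$\text{for some }n_\pi,\quad\Phi_\pi^{n_\pi}(V)=\emptyset\ \text{ for all finite }V. \tag{2}$$

In that case $\sum_\pi n_\pi$ is a bound.

Code letters by binary strings of equal length, and code $V$ by its prefix tree with the words of $V$ marked. For $Y\subseteq V$, the statement "$x\in\Phi_\pi(Y)$" is MSO-definable. Indeed, set quantifiers can describe a family satisfying (W1) and (W2), a run along a branch, and the values of $\psi_0$. Let

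$$\varphi(X,x)\equiv\forall Y\subseteq V\ \big(x\in\Phi_\pi(Y)\Rightarrow Y\cap X\ne\emptyset\big),$$

and let $\varphi$ be true on trees that are not codes. This formula is positive in $X$. For $n\ge1$, its stage $X^n$ is the complement of $\Phi_\pi^n(V)$.

Hence (2) holds iff $\varphi$ is bounded and no nonempty finite $V$ has $\Phi_\pi(V)=V$. The first condition is decidable by Theorem 4.2. The second is decidable because MSO on finite trees is [19]. For the same reason, $n_\pi$ can be found by testing $1,2,\dots$ in turn. ∎

### 4.2 Guides and Markers

Let $\psi:A^*\to M$ be a morphism onto a finite monoid. Unroll a ring into the periodic sequence $(a_i)_{i\in\mathbb Z}$. The sets $M\psi(a_{i-m}\cdots a_i)$ decrease with $m$. Let $L_i$ be their limit.

We have $L_i=L_{i-1}\psi(a_i)$, so by periodicity all $L_i$ have the same size. Moreover, if a word $u$ ends at position $i$ and $|M\psi(u)|=|L_i|$, then $M\psi(u)=L_i$.

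A labeling of the positions of all rings is *observable* if, for some $\psi$, the label at $i$ is a function of $L_i$. Section 4.3 shows how processes compute $L_i$.

**Lemma 4.4.** *The following are effectively observable.*

1. *Any function of finitely many observable labelings.*
2. *For a regular language $Z$, whether a word of $Z$ ends at position $i$.*
3. *The same, with $Z$ read on the pairs $(a_j,d_j)$ for an observable labeling $d$.*
4. *Membership of the ring in a regular cyclic language $C$.*

*Proof.* For (1), use the product of the morphisms, onto its image. For (2), let $\psi$ recognize $A^*Z$. The condition is then $L_i\subseteq\psi(A^*Z)$.

For (3), let $d_j=f(L_j)$. Let $Z_m$ consist of the words $uv$ such that $|M\psi(u)|=m$ and $v$ belongs to $Z$ once each nonempty prefix $v'$ of $v$ has its last letter labeled by $f(M\psi(uv'))$. This language is regular. The condition holds iff a word of $Z_m$ ends at $i$ for $m=|L_i|$. Now use (1) and (2).

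For (4), let $\psi$ recognize $C$. We have $L_i=Me$, where $e=\psi(u)$ is idempotent and $u$ is a power of a rotation of the ring. Suppose another such word $u'$ has an idempotent image $e'$ with $Me'=Me$. Then $ee'=e$ and $e'e=e'$. So $u\in C\Leftrightarrow uu'\in C\Leftrightarrow u'u\in C\Leftrightarrow u'\in C$. ∎

**Definition 4.5 (Guide).** Consider nonempty sets $G_i\subseteq B$, indexed modulo $N$, such that each $x\in G_{i-1}$ has a *legal successor*: some $y\in G_i$ with $(x,a_i,y)\in\Delta$. For integers $s<t$, the interval $[s,t]$ *merges* if one element of $G_t$ is reachable from every element of $G_s$ through legal successors. The sets form a *guide* if some interval merges.

Every interval that contains a merging interval also merges.

**Lemma 4.6.** *If $(C,\Delta)$ has no obstruction of length $n$, one can construct an observable labeling that is a guide on every ring in $C$.*

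*Proof.* *Candidate guides.* Given $\psi$ and a set $L$ of the form $M\psi(u)$, put

$$V_L=\{v\in A^+:L\psi(v)=L\}.$$

This set is closed under concatenation. Let $E$ be $V_L$-safe, and write $W=W_{V_L,E}$ and $\rho=\rho_{V_L,E}$.

For nonempty $v$, the residual $\{v':vv'\in V_L\}$ depends only on $L\psi(v)$. Hence $W(v)=F(L\psi(v))$ for a function $F$, computable as a greatest fixed point on a finite set. For $v\in V_L$ we get $W(v)=E\cap W(\varepsilon)=E$. It follows that $\rho(vv')\supseteq\rho(v)\rho(v')$ for $v,v'\in V_L$.

Let $I(\psi,L,E)$ be the regular language of words having a factor $uv$ such that $M\psi(u)=L$, $v\in V_L$ and $\rho(v)$ is merging. The triple $(\psi,L,E)$ *serves* a ring $w$ if $|L_i|=|L|$ and some power of $w$ lies in $I(\psi,L,E)$. This is observable and independent of $i$.

If the triple serves $w$, then $L_s=L$ at the position $s$ where $u$ ends. Every word $a_{s+1}\cdots a_t$ extends to a word of $V_L$, by completing a whole number of turns. By (W2), the sets $G_i=F(L_i)$ are nonempty and have legal successors. The interval spanned by $v$ merges, so they form a guide.

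*Finitely many triples suffice.* Let $\psi_0$ recognize $C$. Choose $\psi_{m+1}$ so that $\psi_m$ factors through it and it recognizes all the languages $I(\psi_m,L,E)$. We claim that every ring $w\in C$ is served by a triple $(\psi_m,L,E)$ with $m<n$. Using the first serving triple in a fixed order then gives the required labeling.

Suppose $w$ is not served. Let $z$ be a power of $w$ whose image under $\psi_n$ is idempotent. Put $e_m=\psi_m(z)$, and let $V_m$ be the set $V_L$ for the morphism $\psi_m:A^*\to M_m$ and $L=M_me_m$. Then $z\in V_n\subseteq\dots\subseteq V_0$.

For $v\in V_m$, right multiplication by $\psi_m(v)$ permutes $M_me_m$, and right multiplication by $e_m$ fixes that set pointwise. Therefore

$$\psi_m((zv)^k)=e_m\psi_m(v)^k=e_m\quad\text{for some }k\ge1. \tag{3}$$

Since $C$ is cyclic, (3) with $m=0$ gives $zV_0^*\subseteq C$.

Next, $V_{m+1}\prec V_m$ for $m<n$. Otherwise there are a $V_m$-safe $E$ and a word $v\in V_{m+1}$ with $\rho_{V_m,E}(v)$ merging. All powers of $zv$ then lie in $I(\psi_m,M_me_m,E)$. By (3) for $\psi_{m+1}$, so does $z$. But then $w$ is served.

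It remains to make the chain finite. Since $B$ is finite, the directed intersection of the families $W_{V',E}$ over finite $V'\subseteq V$ satisfies (W1) and (W2) for $V$. So it equals $W_{V,E}$. If $U\prec V$ and $U$ is finite and nonempty, some finite $V'$ with $U\subseteq V'\subseteq V$ thus has the same sets $W$ on all prefixes of words of $U$, for all $E$. Then $U\prec V'$.

Starting from $\{z\}$ and applying this $n$ times gives an obstruction of length $n$, a contradiction. ∎

**Lemma 4.7.** *From an observable guide one can construct an observable nonempty set of positions, called markers, such that $[s,t]$ merges whenever $(s,t]$ contains more than $2^{|B|^2}$ markers.*

*Proof.* Let $\tau(s)$ be the least $t>s$ such that $[s,t]$ merges. The function $\tau$ is everywhere defined, nondecreasing, and commutes with shifts by $N$. Take its values as the markers. They are observable by Lemma 4.4(3).

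Suppose $[s,t]$ does not merge. Then each marker in $(s,t]$ is $\tau(s')$ for some $s'<s$. Such a marker is determined by the reachability relation from $G_{s'}$ to $G_s$, whose domain is $G_{s'}$. There are at most $2^{|B|^2}$ such relations. ∎

### 4.3 The Template Process

Assume condition (3) of Theorem 3.4. Suppose for now that each $P_i$ receives, at some arbitrary time, its *data*: the class $(C,\Delta)$ of the ring, its set $G_i$, whether it is a marker, and a bit $b_i$. Suppose also that the bits are not all equal. We remove these assumptions in Theorem 4.9.

The protocol has levels $0,\dots,\ell^*$, where $\ell^*=|B|^2+1$. Each level has its own variables and a marker set $H_\ell$, and $H_0$ comes from Lemma 4.7. A *segment* of level $\ell$ begins just after a marker of $H_\ell$ and ends at the next one, inclusive. A process takes no step at level $\ell$ until it knows whether it belongs to $H_\ell$.

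**Variables.** At each level, $P_i$ has:

* a value $y_i$ and a copy $\hat y_i$ of its predecessor's value, both initially $\bot$;
* a *digit* $(t_i,f_i,g_i)\in\{0,1\}\times B^B\times B$ and a carry bit;
* a *report*, and write-once variables for *labels*.

We call $f_i$ the *policy* and $g_i$ the *guess*. Digits are ordered with $t_i$ varying fastest. Process $P_i$ *holds a token* if $\hat y_i\ne y_{i-1}$.

Reports are states of a deterministic finite automaton that reads the pairs $(a_j,g_j)$ along a segment with input word $u$. The automaton computes $\chi(u)$, where $\chi$ is a morphism to a finite monoid recognizing both $C$ and the set of one-letter words. It also tests whether the guesses are *acceptable*. This means that they form a closed run on $u$ when read cyclically, or that $u$ has no closed run at all.

**Rules.**

* **Start.** The first step of a marker sets $y_i$ to an element of $G_i$.
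* **Pass.** A process that holds a token and is not a labeled marker does the following.
  1. It sets $\hat y_i:=y_{i-1}$.
  2. It advances its digit cyclically if it is first in its segment or its predecessor's carry is set. It sets its own carry iff the digit has just wrapped around.
  3. It computes its report by reading $(a_i,g_i)$ from its predecessor's report, or from the initial automaton state if it is first in its segment.
  4. If $\ell<\ell^*$, it is a marker and the report says acceptable, it *absorbs* the token: it takes the label $(\chi(u),g_i,b_i)$ and leaves $y_i$ unchanged.
  5. Otherwise it sets $y_i:=f_i(y_{i-1})$ if that is a legal successor of $y_{i-1}$, and to the least legal successor if not.
* **Spread.** By write-once copying along segments, each process learns the labels of the two markers preceding it. An unlabeled marker that learns the preceding marker's label takes the label $\mathit{fail}$.
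* **Thin.** Order the labels. A marker with label $\lambda_0$, whose preceding markers have labels $\lambda_{-1}$ and $\lambda_{-2}$, belongs to $H_{\ell+1}$ iff $\lambda_{-2}\ge\lambda_{-1}<\lambda_0$. Processes outside $H_\ell$ are outside $H_{\ell+1}$.

**Output.** Take the highest level at which $y_i\ne\bot$. The process outputs $g_i$ if it has learned a label of that level, and $y_i$ otherwise. If there is no such level, it outputs $\mathit{init}(a_i)$.

Call a sequence of rule applications *exhaustive* if each process has no applicable rule at arbitrarily late times. For a finite sequence, this means that no rule applies at the end.

**Lemma 4.8.** *Every exhaustive sequence in which all processes receive their data is finite and ends in $Q_\Delta$.*

*Proof.* We argue by induction on the level. Assume that all processes eventually learn their membership in $H_\ell$, that $H_\ell\ne\emptyset$, and that each segment contains at least $2^\ell$ markers of $H_0$. This holds for $\ell=0$. All markers start and all non-markers pass their tokens, so eventually every $y_i\ne\bot$.

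A Start creates one token and an absorption destroys one. Any other Pass removes the token of $P_i$ and can create one only at $P_{i+1}$. Call such a Pass *clean* if it preserves the number of tokens. This means that $P_{i+1}$ has no token before it and has one after it.

While passes are clean, tokens travel without overtaking. Within a segment, each process then reads the value, carry and report that the same token left at its predecessor. Successive tokens therefore increment the digits of the segment as a counter, and their reports are accurate.

*Case 1: no label is ever taken.* Suppose there are infinitely many passes. Once all markers have started, the number of tokens cannot grow, so eventually all passes are clean. Infinitely many tokens cross each segment, and its digits run through all vectors repeatedly.

If $\ell<\ell^*$, some vector is acceptable, so a label is taken. This is a contradiction.

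If $\ell=\ell^*$, take a segment $(s,t]$. By Lemma 4.7, $[s,t]$ merges, so some choice of policies sends all of $G_s$ to one value. Two consecutive tokens use these policies, because their digit vectors can differ only in the fastest bit. The second token leaves $y_t$ unchanged. Its pass is not clean, which is again a contradiction.

So the level stops with no tokens. Every $y_i$ is a legal successor of $\hat y_i=y_{i-1}$, and the values form a closed run. No higher level starts, so this run is the output.

*Case 2: some label is taken.* By Spread, all markers are eventually labeled. Their values then stay fixed, so the level has finitely many passes. There are two subcases.

*Case 2a: the labels are not all equal.* A nonconstant cyclic sequence has an ascent preceded by a non-ascent, so $H_{\ell+1}\ne\emptyset$. Thin never keeps two consecutive markers, so each new segment contains at least two old ones. The induction hypothesis holds at level $\ell+1$.

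*Case 2b: the labels are all equal.* No higher level starts, and the final outputs are the guesses. The first label taken is not $\mathit{fail}$, so each of the $k=|H_\ell|$ markers absorbed a token. Only $k$ tokens were created. Hence every other pass was clean, and no token remains.

The token absorbed by a marker was thus the last to enter its segment, since a later one could neither disappear nor leave. So the final guesses of each segment are the ones found acceptable.

All segments have the same image under $\chi$. If one had length 1, then all would, every process would be a marker, and all $b_i$ would be equal. So each segment word $u$ has length at least 2.

A rotation of the ring has the same image as $u^k$. Since $C$ is cyclic, $u\in C$, and so $u$ has a closed run. Acceptability now means that the guesses on each segment form a closed run. These runs have the same endpoint, because it is part of the label. Together they form a closed run on the ring.

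At level $\ell^*$ only Case 1 is possible, so the induction ends. ∎

**Theorem 4.9 (Soundness).** *Under condition (3) of Theorem 3.4, Algorithm 1 returns a terminating protocol that realizes the specification.*

*Proof.* We must supply the data and turn the rules into a self-disabling protocol.

*The bits.* Each process stores its input. Initially $b_i=\bot$. In its first move, $P_i$ sets $b_i:=0$ if $b_{i-1}=\bot$, and $b_i:=1$ otherwise. The first process to move gets 0, and its successor gets 1.

*The other data.* By Lemmas 4.4, 4.6 and 4.7, the class, guide and markers are functions of $L_i$ for a single morphism $\psi:A^*\to M$. Give $P_i$ a variable $\Lambda_i$, initially $M$, with the rule

$$\Lambda_i:=\Lambda_{i-1}\psi(a_i).$$

The inclusions $\Lambda_i\supseteq\Lambda_{i-1}\psi(a_i)\supseteq L_i$ are invariant, so these variables only shrink. When none can change, $\Lambda_i\subseteq M\psi(a_{i-m}\cdots a_i)$ for all $m$. Thus $\Lambda_i=L_i$.

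A process takes its data from the current $\Lambda_i$, and resets all its level variables whenever $\Lambda_i$ changes. It applies level rules only when $|\Lambda_{i-1}|=|\Lambda_i|$. Where wrong data leave a value undefined, it uses an arbitrary fixed value.

Call $P_i$ *final* once $|\Lambda_i|=|L_i|$. A final process has correct data and never resets again. It reads level variables only from a final predecessor. So the level steps of final processes form a sequence of the kind considered above, in which a process receives its data when it becomes final.

*Moves.* In one move, a process applies its rules in a fixed order, beginning with those for $b_i$ and $\Lambda_i$, until none applies. With the predecessor fixed, this stops: Pass fires at most once per level, and the other level rules are write-once. The resulting protocol is deterministic, finite-state and self-disabling.

If one process moves only finitely often, then so does its successor. Hence in an infinite computation all processes move infinitely often. In every computation, therefore, all processes become final and the sequence of rule applications is exhaustive. By Lemma 4.8, the computation is finite and ends in $Q_\Delta$. So the protocol settles every class. ∎

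**Theorem 4.10 (Completeness).** *If Algorithm 1 rejects, no protocol realizes the specification.*

*Proof.* A realizing protocol settles every class, by Lemma 2.3. This provides the closed runs tested in Step 2, and by Theorem 3.8 the bound tested in Step 3. ∎

All steps are effective, so Theorems 3.4 and 4.1 follow.

## 5 Case Studies

### 5.1 Alternation

Let $A=B=\{0,1,2,3\}$, with $\mathit{init}$ the identity. Let $R$ allow the adjacent pairs $01,10$, and let $Q$ allow the adjacent output pairs $23,32,03,12$. The actions that replace $0$ by $2$ and $1$ by $3$ realize $R\leadsto Q$ with no auxiliary memory.

Yet $Q$ allows no pair $\gamma\gamma$. So the self-loop condition used in [8, Lemma 4.1] is not necessary.

### 5.2 Look-Ahead

Let $A=\{0,1\}$, let outputs start at a value $\bot$, and let $\Delta=\{(a,a,y):a,y\in\{0,1\}\}$. The property $A^+\leadsto Q_\Delta$ asks each process to output its successor's input. Every ring has a closed run.

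For $V=\{0,1\}$, however, no set is $V$-safe. So $V\prec V\prec\cdots$ gives obstructions of every length. No protocol can be sure to display the correct outputs even once.

### 5.3 Coloring or Parsing

**Theorem 5.1.** *Problem 3.1 is PSPACE-hard, even for one property with $R=A^+$.*

*Proof.* It is PSPACE-hard to decide whether a nondeterministic automaton $\mathcal A$ over $\Sigma$ accepts all nonempty words [15]. Let $A=\Sigma\cup\{\#\}$. The outputs are three colors, the states of $\mathcal A$, and an initial value that occurs in no triple. Let $\Delta$ contain:

* $(x,a,x)$ for each color $x$ and $a\in\Sigma$, and $(x,\#,y)$ for distinct colors $x,y$;
* the transitions of $\mathcal A$, and $(f,\#,q)$ for each final $f$ and initial $q$.

A ring with no $\#$, or with at least two, has a closed run of colors. The ring $\#u$ with $u\in\Sigma^+$ has a closed run iff $\mathcal A$ accepts $u$.

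There is no obstruction $U_0\prec U_1\prec U_2$. If no word of $U_1$ contains $\#$, a single color is $U_1$-safe and its relations are merging. If some $u\in U_1$ contains $\#$, the set $E$ of all colors is $U_2$-safe and $\rho_{U_2,E}(u)^2=E\times E$.

By Theorem 3.4, the property is realizable iff $\mathcal A$ accepts $\Sigma^+$. ∎

### 5.4 Agreement on a Predicate

A protocol with outputs $\{0,1\}$ *decides* $R\subseteq A^+$ if, in every computation on every ring $w$, all outputs eventually remain equal to the truth value of $w\in R$. Termination is not required. The next theorem shows that our preconditions are exactly the properties that these rings can recognize.

**Theorem 5.2.** *Some protocol decides $R$ iff $R$ agrees with a regular cyclic language on words of length at least 2.*

*Proof.* Membership in a regular cyclic language is observable, so the rule for $\Lambda_i$ decides it.

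Conversely, let a protocol decide $R$. By symmetry and lifting, the rotations and powers of a ring receive the same answer. Declaring $a\in R$ iff $aa\in R$ for letters $a$ thus makes $R$ cyclic.

For a ring $w$, take the iterates of $c=\iota(w)$ and the first repetition $h_j=h_{j+k}$ among $h_0,\dots,h_{|S|}$. The ring $w^k$ reaches $(c^{(j+1)})^k$ by lifting. It then reaches $c^{(j+1)}\cdots c^{(j+k)}$ by Lemma 3.5. This is a deadlock, because its first piece is preceded by $h_{j+k}=h_j$. Hence $w\in R$ iff $\mathit{out}(h_j)=1$.

For a fixed tuple $(h_0,\dots,h_{|S|})$, the rings that produce it form a regular language. An automaton performs the $|S|$ sweeps together from the prescribed starting states and checks their last letters. So the rings in $R$ form a finite union of regular languages. ∎

## 6 Related Work

Distributed synthesis from temporal specifications is undecidable in general [17], and so is parameterized synthesis for token rings [11]. The closest positive results are those of Klinkhamer and Ebnenasir [13] and Ebnenasir [8, 9]. The execution model and the question about several leadsto properties come from this line of work. Our setting adds read-only inputs and lets the synthesizer choose the state space. Because that memory is initialized, our theorem does not subsume the self-stabilization result of [13].

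Balliu et al. [3] decide the round complexity of locally checkable problems with inputs on paths and cycles. Chang, Studený and Suomela [6] study input-free problems by viewing the constraints as automata. Their processes have identifiers, unbounded memory and synchronous two-way communication, so every problem that always has a solution can be solved. In our model solvability itself is the issue, as Section 5.2 shows.

Bacquey [2] studies the recognition of cyclic languages by synchronous cellular automata on periodic configurations, where the power goes beyond regular languages. Reiter [18] characterizes asynchronous distributed automata by a least-fixpoint logic, for automata whose state diagrams have no cycles other than self-loops. Theorem 5.2 concerns eventual agreement on rings and assumes no such acyclicity.

Several devices in Section 4.3 are borrowed. Counting enabled processes in a livelock follows Farahat and Ebnenasir [10]. The Thin rule is modeled on Peterson's unidirectional election [16]. The conservation argument in Case 2b resembles Mattern's credit recovery [14].

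## 7 Conclusions and Future Work

For symmetric uni-rings with initialized finite memory, synthesis is decidable for any finite set of leadsto properties with regular cyclic preconditions and conjunctive input–output postconditions. Nonterminating protocols realize no more of these specifications than terminating ones.

The exact complexity remains open, as we prove only PSPACE-hardness and decidability. Our protocols use exhaustive search, and we do not know how to decide whether a specification has a fast protocol. Two further questions are whether decidability extends to arbitrary regular postconditions, and to self-stabilization with inputs.
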